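# Rate-optimal privacy-preserving test of independence for tables with unequal row totals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Differentially private chi-squared ($\chi^2$) tests often treat the row totals of an $I\times J$ contingency table as public and calibrate their noise to them. In the method of Sei and Ohsuga, one small row can make this noise as large as the statistic itself. We ask how weak a dependence the best private test can detect from given row totals, and whether publishing the totals helps.

**Results:** We determine the smallest detectable dependence, measured in weighted total variation distance, up to absolute constant factors. The result holds for all table sizes, row weights and privacy parameters, and for Type I and Type II error probabilities $\alpha\le\beta\le1/3$. The row totals are arbitrary, provided that rows with a single record hold at most half of the sample. The bound is attained by a polynomial-time test that controls the Type I error at every sample size. For weights proportional to the row totals, a second version keeps the totals private and loses at most a constant factor, for every vector of totals.

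**Conclusions:** The limit of detection is governed by a sum of explicit contributions, one for each row. For proportional weights, publishing the row totals does not improve its order.

**Keywords:** Differential privacy, Test of independence, Contingency tables, Minimax testing

## Introduction

Medical and genetic studies compare the distribution of a categorical variable, such as a combination of genotypes, across groups of people. The groups are seldom of equal size. A study may contain thousands of controls and only a few patients with each rare subtype of a disease. Published summaries of such data can identify participants [1, 2], which has motivated tests that satisfy $\epsilon$-differential privacy [3].

Sei and Ohsuga [4] studied this problem for large tables and small samples. They took the row totals $m_1,\dots,m_I$ to be public, computed the global sensitivity of Pearson's $\chi^2$ statistic, and added Laplace noise. The aim of their test, RandChiDist, is to make as few Type II errors as possible while controlling the Type I error. A sensitivity calculation for one statistic cannot show what other tests could achieve, so two questions remain. What is the weakest dependence that *any* private test can detect from the totals $m_1,\dots,m_I$? And is anything gained by making those totals public?

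We answer both questions up to absolute constants. To a row of size $m_i$ that deviates by $\rho$ in total variation, we assign an explicit amount of information $\phi_i(\rho)$. For row weights $w_i$, none larger than the sum of the others, the smallest distance from independence that is detectable at level $\alpha$ has the order of

$$\max\Big\{\sum_i w_i\rho_i:\ \rho\in[0,1]^I,\ \sum_i\phi_i(\rho_i)\le\ln(1/\alpha)\Big\}.$$

This is Theorem 3. It assumes that $\alpha\le\beta\le1/3$ and that rows with a single record hold at most half of the sample. No logarithmic factors are lost, and expected cell counts may be arbitrarily small. To our knowledge, the formula is new even without privacy.

Theorem 4 concerns weights proportional to the totals. For a given target distance, one test that also protects the row totals matches, up to a constant factor, every test designed for known, public totals.

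The "Preliminaries" section defines the problem, and the "Related work" section reviews earlier results. The "Proposed method" section constructs the test and proves its privacy. The "Evaluation" section proves its validity and optimality. The "Discussion" section gives closed forms and limitations, and the "Conclusion" section lists open questions.

## Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

### Test of independence with given row totals

A database has $n\ge2$ records. Each record has a row in $\{1,\dots,I\}$ and a column in $\{1,\dots,J\}$, where $I,J\ge2$. Row $i$ contains $m_i\ge0$ records. The columns of all records are independent, and those in row $i$ have distribution $p_i=(p_{ij})_j$. The null hypothesis is

$$H_0:\ p_1=\dots=p_I.$$

If whole records are sampled independently from one population, this is the model conditional on the row totals. Some of our results require

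$$\#\{i:m_i=1\}\le n/2, \tag{1}$$

which is automatic if every row has at least two records.

Let $\mathrm{TV}$ denote total variation distance. For weights $w_i\ge0$, the distance of $P=(p_1,\dots,p_I)$ from independence is

$$D_w(P)=\min_q\sum_i w_i\,\mathrm{TV}(p_i,q),$$

where $q$ ranges over distributions on the columns. The *proportional weights* are $w_i=m_i/n$. For these, $D_w(P)$ is within a factor of two of the total variation distance between the joint distribution $(w_ip_{ij})$ and the product of its marginals. Other weights are appropriate when some groups have been oversampled.

The *reduced weights* are $\bar w_i=\min\{w_i,\sum_{i'\ne i}w_{i'}\}$. If one weight is at least the sum of the others, the triangle inequality shows that the distribution of its row is an optimal $q$. Hence $D_w=D_{\bar w}$. No reduced weight exceeds half of $W=\sum_i\bar w_i$, and $D_w\le W$.

### Privacy model

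With *public totals*, two databases are neighbors if they differ in the column of one record, as in [4]. With *hidden totals*, they may differ in both the row and the column of one record. In both models a trusted curator holds the data, and $n$, $I$ and $J$ are public.

**Definition 1 ($\epsilon$-differential privacy [3])** *A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr(\mathcal M(x)\in E)\le e^\epsilon\Pr(\mathcal M(x')\in E)$ for all neighbors $x,x'$ and all events $E$. The value $\epsilon=\infty$ means that there is no constraint.*

The global sensitivity of a statistic is its largest change between neighbors. If it is at most $\epsilon$, adding a Laplace variable $\mathrm{Lap}(1)$, with density $e^{-|y|}/2$, gives an $\epsilon$-differentially private mechanism [3].

**Definition 2 (Detection radius)** *Fix $J$, $\epsilon\in(0,\infty]$ and $0<\alpha\le\beta\le1/3$. The detection radius $r^*(m,w)$ is the infimum of those $r>0$ for which some test, $\epsilon$-differentially private with public totals, rejects with probability at most $\alpha$ whenever $H_0$ holds and with probability at least $1-\beta$ whenever $D_w(P)\ge r$.*

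### Known inequalities

We use the following published results.

**(F1)** [5, Theorem 6.6] Let $Z$ be a bounded function of independent variables, and let $Z_t$ be a bounded function of all of them except the $t$th. Put $\vartheta(y)=e^y-y-1$. For every real $\lambda$,

$$\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb E e^{\lambda Z}\ln\mathbb Ee^{\lambda Z}\le\sum_t\mathbb E\big[e^{\lambda Z}\vartheta(-\lambda(Z-Z_t))\big].$$

**(F2)** [6] Throw balls independently into boxes, not necessarily with identical distributions, and let $N_j$ be the count in box $j$. For nonnegative nonincreasing functions $f_j$, we have $\mathbb E\prod_jf_j(N_j)\le\prod_j\mathbb Ef_j(N_j)$.

**(F3)** [7] If $\mathbb Q$ is a product distribution on $N$ coordinates, any $\mathbb P$ can be coupled with it so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.

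We also use three standard facts: $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ln(1+\chi^2(\mathbb P\|\mathbb Q))$; the variational inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$; and the convexity of $f\mapsto\ln\mathbb Ee^f$.

## Related work

Uhler et al. [8] and Yu et al. [9] computed the sensitivity of $\chi^2$ for $2\times3$ tables with public totals, and Sei and Ohsuga [4] treated $I\times J$ tables. Gaboardi et al. [10] and Kifer and Rogers [11] built tests from noisy cell counts. These studies do not bound the power of all private tests.

Without privacy, Chan et al. [12] found the optimal sample size for two rows of equal size. Two unequal rows were treated by Bhattacharya and Valiant [13] and by Diakonikolas and Kane [14]. The latter paper also settled independence testing and the sampling version of a problem of Levi et al. [15] on collections of distributions. Diakonikolas et al. [16] obtained the optimal dependence on the error probability. For many rows, these bounds are expressed in terms of $I$, $J$ and $n$, and do not distinguish between vectors of row totals.

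Cai et al. [17] gave an asymptotic test for many multinomial samples under a Euclidean distance. Valiant and Valiant [18] determined the difficulty of testing fit to each known distribution in terms of a $2/3$-quasinorm. The same exponent appears below, applied to the row totals.

With privacy, Acharya et al. [19] and Aliakbarpour et al. [20] studied two rows of equal size, and Zhang [21] obtained the optimal rate. Kim [22] attained that rate with a permutation test that is valid in finite samples. The closest work to ours is that of Aliakbarpour, Diakonikolas, Kane and Rubinfeld [23]. They gave private tests for two unequal samples and for independence, with worst-case guarantees that lose logarithmic factors.

Several of our ingredients come from these papers. The four-histogram score is from [16], and its low sensitivity was exploited in [21]. Splitting frequent columns is from [14]. Averaging over the random splitting was used for privacy in [23] and for concentration in [16]. Our lower bound combines the random perturbations of Paninski [24], masking by frequent columns [12, 14], and the coupling method of [19]. Its division into a sampling part and a privacy part follows the approach of Canonne et al. [25] to simple hypotheses.

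Our contributions are the characterization for each vector of totals, the coefficients that attain it, and the result for hidden totals. They require exponential moment bounds that remain valid for rows of fixed size as small as two.

## Proposed method

### Overview

The proposed test, RowOverlap, computes a score for each row. The score measures whether two parts of the row resemble each other more than they resemble records from the whole table. The test adds Laplace noise to a weighted sum of the scores. Table 1 lists the quantities that determine the coefficients of this sum.

**Table 1** Symbols

| Symbol | Definition | Role |
|---|---|---|
| $L$ | $\ln(1/\alpha)$ | Required information |
| $K$ | $\min\{n,J\}$ | Resolution of the column splitting |
| $A_i$ | $J+\sqrt{Jm_i}$ | Scale of row $i$ |
| $g_i(x)$ | $x^2/(A_i+x)$ | Signal from a discrepancy of $x$ records |
| $h_i(\rho)$ | $g_i(m_i\rho)$ if $m_i\ge2$, otherwise $0$ | Signal from a deviation $\rho$ |
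| $v_i$ | $\min\{m_i,\ m_i^2/K\}$ | Sampling variance |

For $\rho\in[0,1]$, define

$$\phi_i(\rho)=\min\Big\{\frac{h_i(\rho)^2}{v_i},\ \epsilon\,h_i(\rho)\Big\}, \tag{2}$$

with $\phi_i(\rho)=0$ whenever $h_i(\rho)=0$, and put

$$R(w)=\max\Big\{\sum_iw_i\rho_i:\ \rho\in[0,1]^I,\ \sum_i\phi_i(\rho_i)\le L\Big\}. \tag{3}$$

The function $g_i$ is increasing and convex, with $g_i(0)=0$. Therefore

$$h_i(t\rho)\le t\,h_i(\rho),\qquad\phi_i(t\rho)\le t\,\phi_i(\rho)\qquad(0\le t\le1). \tag{4}$$

For $m_i\ge2$ we also have

$$\frac19\min\Big\{m_i\rho^2,\frac{Km_i^2\rho^4}{J^2}\Big\}\le\frac{h_i(\rho)^2}{v_i}\le\min\Big\{m_i\rho^2,\frac{Km_i^2\rho^4}{J^2}\Big\}. \tag{5}$$

To check this, note that if $m_i\le K$, then $v_i=m_i^2/K$ and $J\le A_i+m_i\rho\le3J$. If $m_i>K$, then $K=J$, $v_i=m_i$ and $\sqrt{Jm_i}\le A_i\le2\sqrt{Jm_i}$.

Since $h_i\le v_i$, the function $\phi_i$ is the same for all $\epsilon\ge1$. When constructing and analyzing RowOverlap, we therefore replace $\epsilon$ by $\min\{\epsilon,1\}$.

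### The statistic

An *oriented matching* of a set with $s$ elements is a collection of $\lfloor s/2\rfloor$ disjoint ordered pairs from that set. The *overlap* of two histograms is $\mathrm{ov}(X,Y)=\sum_z\min\{X_z,Y_z\}$. One *draw* consists of the following steps, with independent random choices.

1. Flag each record with probability $1/2$. Let $N_j$ be the number of flagged records in column $j$, and put $\ell_j=1+KN_j/n$.
2. Assign each unflagged record in column $j$ to the *bin* $(j,\lceil U\rceil)$, where $U$ is uniform on $(0,\ell_j)$.
3. In each row, choose a uniform oriented matching of all its records. This gives $k_i=\lfloor m_i/2\rfloor$ *pairs* in row $i$, and $k=\sum_ik_i$ pairs in total.
4. Choose a uniform oriented matching of the $k$ pairs. Each resulting *couple* consists of a leading pair and a following pair. Discard every couple that contains a flagged record.
5. Take the remaining couples whose leading pair is in row $i$. Let $X_i$ and $X_i'$ be the bin histograms of the first and second records of their leading pairs. Define $Y_i$ and $Y_i'$ in the same way from their following pairs. Put

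$$Z_i=\mathrm{ov}(X_i,X_i')+\mathrm{ov}(Y_i,Y_i')-\mathrm{ov}(X_i,Y_i)-\mathrm{ov}(X_i',Y_i').$$

There are at most $\sum_j(\ell_j+1)\le3J$ bins, and $|Z_i|\le m_i$. Given coefficients $a_i\ge0$, define

$$T=\mathbb E_{\rm draw}\sum_ia_iZ_i,\qquad V=800\sum_ia_i^2v_i. \tag{6}$$

The expectation is over the draw only, so $T$ is a function of the contingency table.

### Differentially private hypothesis testing

The test has a tuning parameter $r_0>0$. Given weights $w$, let $\hat\rho_i$ be the largest $\rho\in[0,1]$ such that $\phi_i(\rho)\le(L/r_0)w_i\rho$. Put

$$b_i(w)=\min\{h_i(\hat\rho_i)/v_i,\ \epsilon\}, \tag{7}$$

with $b_i(w)=0$ if $m_i\le1$. The test has two versions.

- The *public version* uses $a_i=b_i(\bar w)/200$.
- The *hidden version* takes $w_i=m_i/n$ and uses $a_i=\tau(m_i)\,b_i(w)/200$, where $\tau(m)=\min\{1,\max\{0,3-4m/n\}\}$.

In both versions, $a_i\le\bar a:=\epsilon/200$.

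**Algorithm 1** RowOverlap

**Input:** Database, level $\alpha$, privacy parameter $\epsilon$, tuning parameter $r_0$, and weights for the public version

**Output:** Decision on $H_0$

1. Compute the coefficients $a_i$ and the value $V$.
2. Let $\hat T$ be the average of $\sum_ia_iZ_i$ over $n^2$ independent draws.
3. Set $S^*=\hat T-V+\mathrm{Lap}(1)$.
4. Reject $H_0$ if and only if $S^*\ge L$.

### Global sensitivity

**Theorem 1** *Releasing $S^*$ is $\epsilon$-differentially private, with public totals for the public version and with hidden totals for the hidden version.*

*Proof* By Propositions 1 and 2 below, $T-V$ has global sensitivity at most $(5+192)\bar a=197\bar a$ in the relevant model.

Fix a database and put $\xi=\hat T-T$. Each draw gives a value in $[-\bar an,\bar an]$, so Hoeffding's lemma yields $\mathbb Ee^{\pm\xi/\bar a}\le e^{1/2}$. By Jensen's inequality,

$$\mathbb Ee^{|\xi|}\le(2e^{1/2})^{\bar a}\le e^{1.2\bar a},\qquad\mathbb Ee^{-|\xi|}\ge e^{-1.2\bar a}.$$

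Thus the density of $S^*$ is everywhere within a factor $e^{1.2\bar a}$ of the density of $T-V+\mathrm{Lap}(1)$. The privacy parameter is at most $(197+2.4)\bar a<\epsilon$. □

**Proposition 1** *Changing the column of one record changes $T$ by at most $5\bar a$ and leaves $V$ unchanged.*

*Proof* The coefficients do not change. Use the same flags and matchings for both databases. Moving one record to another bin changes at most two overlaps, each by at most one. If the changed record is unflagged, $\sum_ia_iZ_i$ therefore changes by at most $2\bar a$.

Suppose that it is flagged, and consider either of the two affected columns. Let this column contain $s$ other records, of which $N\sim\mathrm{Bin}(s,1/2)$ are flagged. Its lengths in the two databases are $1+KN/n$ and $1+K(N+1)/n$. The corresponding uniform distributions are at total variation distance at most $1/(N+1)$. We can thus couple the bins so that the expected number of moved records in the column is at most $s\,\mathbb E[1/(N+1)]\le2$.

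The expected change from the two columns is at most $8\bar a$. Averaging over the flag gives $(2\bar a+8\bar a)/2$. □

**Proposition 2** *In the hidden version, changing the row of one record while keeping its column changes $T-V$ by at most $192\bar a$.*

*Proof* Uniform oriented matchings of sets $E$ and $E\cup\{e\}$ can be coupled so that their symmetric difference has at most two members. Start from a matching of $E\cup\{e\}$. If $|E|$ is odd, delete the member containing $e$. If $|E|$ is even and $e$ is matched, substitute the unmatched element for $e$. The resulting distribution is invariant under permutations of $E$, so it is uniform.

Use the same flags and bins for both databases. Applying this coupling in the two affected rows gives sets of pairs whose symmetric difference has size at most 4. Applying it at most four more times gives sets of couples whose symmetric difference has size at most 8. Adding or deleting a couple changes one score by at most 4. Hence the scores change by at most 32 in total.

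The coefficient of a row is a function $a(m)$ of its total. By Lemma 1 below, and because $\tau$ is $(4/n)$-Lipschitz,

$$|a(m+1)-a(m)|\le8\bar a/(m+1)\qquad(0\le m<n).$$

Since $|Z_i|\le m_i$, the statistic $T$ changes by at most $(32+2\cdot8)\bar a=48\bar a$.

The function $v(m)=\min\{m,m^2/K\}$ is 2-Lipschitz and at most $m$. Each of the two affected terms $a(m)^2v(m)$ therefore changes by at most $(16+2)\bar a^2$. So $V$ changes by at most $800\cdot36\,\bar a^2\le144\bar a$. □

**Lemma 1** *Let $b(m)$ be the value of (7) for a row with total $m$ and weight $m/n$. Then $|b(m+1)-b(m)|\le4\epsilon/(m+1)$.*

*Proof* For $m\le1$ this follows from $0\le b\le\epsilon$. Let $m\ge2$ and $t=(1+1/m)^2$, and write

$$b(x;A,v)=\min\Big\{\frac{x^2}{(A+x)v},\ \epsilon\Big\}.$$

The value $x(m)=m\hat\rho$ is the largest $x\le m$ such that

$$\frac{x}{A+x}\,b(x;A,v)\le\frac{L}{nr_0}.$$

Both $b(x;A,v)$ and the left side are nondecreasing in $x$, nonincreasing in $A$ and $v$, and invariant under a common scaling of $(x,A,v)$. Passing from $m$ to $m+1$ multiplies each of $m$, $A$ and $v$ by a factor in $[1,t]$. Hence $x(m)\le x(m+1)\le t\,x(m)$.

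Since $b(tx;A,v)\le t^2b(x;A,v)$, it follows that $t^{-2}\le b(m+1)/b(m)\le t^2$. The difference is at most $\epsilon(1-t^{-2})\le4\epsilon/(m+1)$. □

### Complexity analysis

Each coefficient is found by solving a monotone algebraic equation in one variable. Once the occupied rows and columns have been numbered, one draw takes $O(n)$ operations. The remaining cost of Algorithm 1 is therefore $O(n^3)$ real arithmetic and sampling operations, regardless of $I$ and $J$.

## Evaluation

We evaluate RowOverlap analytically, against all private tests.

### Significance results

**Theorem 2** *For both versions and all row totals, $\Pr(S^*\ge y)\le e^{-y}$ for every real $y$ under $H_0$. Thus RowOverlap has level $\alpha$, and $\min\{1,e^{-S^*}\}$ is a valid $p$-value.*

*Proof* For every real $y$, $\Pr(\mathrm{Lap}(1)\ge y)\le e^{-y}/2$. The density comparison in the proof of Theorem 1 costs a factor less than 2. Hence, under any $P$,

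$$\Pr(S^*\ge y)\le e^{-y-V}\,\mathbb Ee^{T},\qquad\Pr(S^*<y)\le e^{y+V}\,\mathbb Ee^{-T}. \tag{8}$$

Now apply Proposition 3(i). □

When $k\ge1$, put $\bar p=\sum_ik_ip_i/k$ and $\delta_i=\mathrm{TV}(p_i,\bar p)$.

**Proposition 3** *There is an absolute constant $c_1>0$ such that the following hold whenever $0\le a_i\le1/200$.*

*(i) Under $H_0$, for all row totals, $\mathbb Ee^T\le e^V$.*

*(ii) If (1) holds and $k\ge2$, then for every $P$,*

$$\mathbb Ee^{-T}\le\exp\Big(V-c_1\sum_ia_ih_i(\delta_i)\Big).$$

*Proof* If $k\le1$, then $T=0$, so assume $k\ge2$. Let $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii). Put $\nu_j=\mathbb EN_j=\frac12\sum_im_ip_{ij}$. In both cases

$$\bar p_j\le6\nu_j/n. \tag{9}$$

In case (i), this holds because $\bar p_j=2\nu_j/n$. In case (ii), it follows from $k_i\le m_i/2$ and $k\ge n/6$.

*Step 1: one draw.* Condition on the flags, the columns of the flagged records, and the matchings. Write $\mathbb E_*$ for expectation over the remaining columns and the bins. The scores use disjoint records, so they are independent. For each row, the four histograms are independent, $X_i'$ is distributed as $X_i$, and $Y_i'$ is distributed as $Y_i$.

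Let $e_i=\mathbb E_*Z_i$ and $u_i=\mathbb E_*\mathrm{ov}(X_i,Y_i)$. Independent counts satisfy $\mathbb E\min\{X,Y\}=\sum_{s\ge1}\Pr(X\ge s)\Pr(Y\ge s)$, so

$$e_i=\sum_z\sum_{s\ge1}\big({\Pr}_*(X_{iz}\ge s)-{\Pr}_*(Y_{iz}\ge s)\big)^2.$$

This is nonnegative, and it vanishes under $H_0$.

Let $d_i$ be the sum of the vectors $p_i-p_{i'}$ over the retained couples led by row $i$, where $i'$ is the row of the following pair. Every row is split into bins in the same proportions, so $\|\mathbb E_*X_i-\mathbb E_*Y_i\|_1=\|d_i\|_1$. Lemma 2 below and the Cauchy–Schwarz inequality give

$$e_i\gtrsim\frac{\|d_i\|_1^2}{3J+\sqrt{3Jm_i}+\|d_i\|_1}\gtrsim g_i(\|d_i\|_1).$$

Since $16a_i\le1/2$, Lemma 3 below then gives, for an absolute constant $c>0$,

$$\ln\mathbb E_*\exp\Big(\sigma\sum_ia_iZ_i\Big)\le-c\sum_ia_i\,g_i(\|d_i\|_1)+64\sum_ia_i^2u_i. \tag{10}$$

The vectors $d_i$ depend on the flags and the matchings, but not on the columns of the flagged records.

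*Step 2: the variance term.* Keep the flags and the flagged columns fixed, and average the last term of (10) over the matchings. For rows with $m_i>K$, use $u_i\le k_i\le v_i/2$.

For the other rows, use $\min\{X,Y\}\le Y$ and $\min\{X,Y\}\le XY$. Each bin of column $j$ has conditional probability at most $1/\ell_j$. So column $j$ contributes at most $y_{ij}\min\{1,k_ip_{ij}/\ell_j\}$ to $u_i$, where $y_{ij}$ is the expected count of $Y_i$ in that column.

Two given distinct pairs form a couple, in a given order, with probability $\lfloor k/2\rfloor/(k(k-1))\le1/k$. The average of $y_{ij}$ is therefore at most $k_i\bar p_j$. Now use (9), the bound $\ell_j\ge K(1+N_j)/n$, and $192/200^2<1/16$. The averaged variance term is at most

$$G=32\sum_{i:\,m_i>K}a_i^2v_i+\sum_jG_j,$$

where

$$G_j=\min\Big\{\frac{\nu_j}{16},\ \frac{\gamma_j\nu_j}{1+N_j}\Big\},\qquad\gamma_j=96\sum_{i:\,m_i\le K}a_i^2v_i\,p_{ij}.$$

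Let the flags and the flagged columns be random again. If $N_j\ge\nu_j/2$, then $G_j\le2\gamma_j$. The complementary event has probability at most $e^{-\nu_j/8}$ by the Chernoff bound, and we always have $e^{G_j}\le1+\gamma_j\nu_je^{\nu_j/16}$. Hence

$$\mathbb Ee^{G_j}\le e^{2\gamma_j}+\gamma_j\nu_je^{-\nu_j/16}\le e^{2\gamma_j}+6\gamma_j\le e^{8\gamma_j}.$$

Each $G_j$ is nonincreasing in $N_j$. By (F2), with one extra box for the unflagged records,

$$\ln\mathbb Ee^G\le768\sum_ia_i^2v_i\le V.$$

*Step 3: averaging the draws.* Let $T_F$ be the average of $\sum_ia_iZ_i$ over draws with flag set $F$, so that $T=\mathbb E_FT_F$. Given $F$ and the flagged columns, apply Jensen's inequality to the bins and the convexity of $\ln\mathbb Ee^f$ to the matchings. Then integrate over the flagged columns. By (10),

$$\ln\mathbb Ee^{\sigma T_F}\le-c\sum_ia_i\,\mathbb E\big[g_i(\|d_i\|_1)\mid F\big]+\ln\mathbb E[e^G\mid F].$$

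Average over $F$, using the same convexity on the left and the concavity of the logarithm on the right. Since $d\mapsto g_i(\|d\|_1)$ is convex,

$$\ln\mathbb Ee^{\sigma T}\le V-c\sum_ia_i\,g_i(\|\mathbb Ed_i\|_1).$$

This proves (i). A couple is retained with probability $1/16$, so

$$\mathbb Ed_i=\frac{\lfloor k/2\rfloor}{16(k-1)}\,k_i\,(p_i-\bar p).$$

If $m_i\ge2$, then $k_i\ge m_i/3$, and so $\|\mathbb Ed_i\|_1\ge m_i\delta_i/48$. Since $g_i(x/48)\ge g_i(x)/48^2$, part (ii) follows. □

**Lemma 2** *Let $X\sim\mathrm{Bin}(N,p)$, and let $Y$ be a sum of $N$ independent Bernoulli variables with means $q_1,\dots,q_N$. Put $\Delta=\mathbb EY-\mathbb EX$ and $\mu=\mathbb EX+\mathbb EY$. Then*

$$\sum_{s\ge1}\big(\Pr(X\ge s)-\Pr(Y\ge s)\big)^2\gtrsim\frac{\Delta^2}{1+\sqrt\mu+|\Delta|}.$$

*Proof* Let $f_X$ and $f_Y$ be the characteristic functions. By Parseval's identity, the sum equals

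$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|f_X(x)-f_Y(x)|^2}{|e^{\mathrm ix}-1|^2}\,dx.$$

Restrict the integral to $|x|\le c/(1+\sqrt\mu+|\Delta|)$, where $c$ is a small absolute constant. Put

$$H=\sum_t(q_t-p)^2\le\mu,\qquad\zeta=\frac{e^{\mathrm ix}-1}{1+p(e^{\mathrm ix}-1)}=\mathrm ix+O(x^2).$$

Then $f_Y/f_X=\prod_t(1+(q_t-p)\zeta)=e^\omega$, where

$$\omega=\Delta\zeta-H\zeta^2/2+O(H|\zeta|^3)=(\mathrm i\Delta x+Hx^2/2)\,(1+O(|x|)).$$

The last equality holds because one leading term is imaginary and the other is real, so they cannot cancel. All implied constants are absolute.

For small $c$ we obtain $|\Delta x|/2\le|\omega|\le1/2$, and hence $|e^\omega-1|\ge|\Delta x|/4$. Also $|f_X(x)|^2\ge1-Npx^2\ge1/4$. The integrand is thus at least $\Delta^2/64$ on the restricted interval. □

**Lemma 3** *Let $X,X',Y,Y'$ be histograms of four disjoint sets of independent records, and define the score $Z$ as in step 5 of a draw. Suppose that $\mathbb E\,\mathrm{ov}(X,Y)=\mathbb E\,\mathrm{ov}(X',Y')=u$. For $|\lambda|\le1/16$,*

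$$\ln\mathbb Ee^{\lambda Z}\le\lambda\,\mathbb EZ+16\lambda^2(\mathbb EZ+4u).$$

*Proof* Let $O$ be one overlap, and let $O_t$ be its value after record $t$ is deleted. Then $O-O_t\in\{0,1\}$. A deletion lowers $O$ only if the record's histogram attains the minimum in its bin, so $\sum_t(O-O_t)\le2O$.

Put $\Lambda(s)=\ln\mathbb Ee^{sO}$. For $|s|\le1/4$, (F1) gives $s\Lambda'-\Lambda\le2s^2\Lambda'$. Thus $(1/s-2)\Lambda(s)$ is nonincreasing, and its limit at zero is $\mathbb EO$. For either sign of $s$, it follows that

$$\Lambda(s)\le\frac{s\,\mathbb EO}{1-2s}\le(s+4s^2)\,\mathbb EO.$$

Apply Hölder's inequality to the four overlaps, with $s=\pm4\lambda$. Their means sum to $\mathbb EZ+4u$, which gives the claim. □

### Power results

The following is our main result.

**Theorem 3** *Let $I,J\ge2$, $\epsilon\in(0,\infty]$ and $0<\alpha\le\beta\le1/3$. For all weights $w\ge0$ and all row totals that satisfy (1),*

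$$r^*(m,w)\asymp R(\bar w).$$

*Moreover, there is an absolute constant $C_1$ with the following property. For any $r_0>R(\bar w)$, the public version of RowOverlap has power at least $1-\alpha$ whenever $D_w(P)\ge C_1r_0$.*

*Proof* The lower bound is Proposition 4 below. By Theorems 1 and 2, it remains to prove the statement about power.

If $k\le1$, then (1) gives $n\le6$. Since $\phi_i(\rho)\le m_i\rho$ and $L>1$, the vector with all $\rho_i=1/6$ is feasible in (3). Thus $D_w\le W\le6R(\bar w)$, and there is nothing to prove if $C_1\ge6$.

If $k\ge2$, then (8) and Proposition 3(ii) give

$$\Pr(S^*<L)\le\exp\Big(L+2V-c_1\sum_ia_ih_i(\delta_i)\Big). \tag{11}$$

Apply Lemma 4 below to $\bar w$. It gives $V\le L/50$ and

$$200\sum_ia_ih_i(\delta_i)\ge\frac L{r_0}\Big(\sum_i\bar w_i\delta_i-r_0\Big)\ge L\Big(\frac{D_w(P)}{r_0}-1\Big).$$

If $C_1\ge1+600/c_1$, the right side of (11) is at most $e^{-L}=\alpha$. □

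The second result compares hidden totals with public totals. It does not require (1).

**Theorem 4** *There are absolute constants $C_2$ and $C_3$ with the following property. Fix $n,I,J\ge2$, $\epsilon\in(0,\infty]$, $0<\alpha\le\beta\le1/3$ and $r>0$. The hidden version with $r_0=r/C_2$ is $\epsilon$-differentially private with hidden totals, and it has level $\alpha$ for every vector $m$ with sum $n$. For every such vector with $r\ge C_3\,r^*(m,m/n)$, it has power at least $1-\alpha$ whenever $D_{m/n}(P)\ge r$.*

*Proof* Privacy and level follow from Theorems 1 and 2. Put $w=m/n$ and $C_2=5C_1/2$. By Proposition 4, we can choose $C_3$ so that the hypothesis implies $r_0>3R(\bar w)$.

If (1) fails, setting $\rho_i=1$ on the rows with one record shows that $R(\bar w)\ge1/2$. Then $r>1\ge D_w$, and there is nothing to prove. The case in which (1) holds and $k\le1$ is vacuous as before. We may therefore use (11).

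Let $w_i'=w_i$ if $m_i<3n/4$, and $w_i'=0$ otherwise. Then $w'\le3\bar w$, so $R(w')<r_0$. Also $a_i\le b_i(w')/200$, with equality when $m_i\le n/2$. Lemma 4, applied to $w'$, gives $V\le L/50$ and

$$200\sum_ia_ih_i(\delta_i)\ge\frac L{r_0}\Big(\sum_{i:\,m_i\le n/2}w_i\delta_i-r_0\Big).$$

At most one row, say row 1, is missing from the last sum. The identity $\sum_ik_i(p_i-\bar p)=0$ gives $k_1\delta_1\le\sum_{i\ne1}k_i\delta_i$, and hence $m_1\delta_1\le\frac32\sum_{i\ne1}m_i\delta_i$. The last sum is therefore at least $\frac25D_w(P)\ge C_1r_0$. We conclude from (11) as before. □

**Lemma 4** *Let $w\ge0$ and $r_0>R(w)$, and write $b_i=b_i(w)$. Then*

$$\sum_iw_i\hat\rho_i\le r_0,\qquad\sum_ib_i^2v_i\le L,\qquad b_ih_i(\rho)\ge\frac L{r_0}\,w_i(\rho-\hat\rho_i)\quad\text{for all }\rho\in[0,1].$$

*Proof* Put $s=\sum_iw_i\hat\rho_i$. By definition, $\sum_i\phi_i(\hat\rho_i)\le Ls/r_0$. If $s>r_0$, then (4) shows that $(r_0/s)\hat\rho$ is feasible in (3), with value $r_0>R(w)$. This is impossible, so $s\le r_0$.

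The second claim follows because $b_i^2v_i\le b_ih_i(\hat\rho_i)=\phi_i(\hat\rho_i)$.

For the third claim, we may assume that $w_i>0$ and $\rho>\hat\rho_i$. Then $\hat\rho_i<1$, so $\phi_i(\hat\rho_i)=(L/r_0)w_i\hat\rho_i$ by continuity. Also $\hat\rho_i>0$, because $\phi_i(y)/y\to0$ as $y\to0$. By (4),

$$b_ih_i(\rho)\ge\frac{\rho}{\hat\rho_i}\,\phi_i(\hat\rho_i)=\frac L{r_0}\,w_i\rho.\qquad\square$$

### Lower bound for all private tests

**Proposition 4** *For all row totals and weights, all $\epsilon\in(0,\infty]$ and all $0<\alpha\le\beta\le1/3$, we have $r^*(m,w)\gtrsim R(\bar w)$.*

*Proof* Fix $\rho\in[0,1]^I$ with $M:=\sum_i\bar w_i\rho_i>0$. Suppose that an $\epsilon$-differentially private test has level $\alpha$ and has power at least $2/3$ whenever $D_w\ge M/80000$. We show that

$$L\le C\sum_i\phi_i(\rho_i) \tag{12}$$

for an absolute constant $C\ge1$. This suffices. Indeed, take $\rho$ to be a maximizer for $R(\bar w)$ multiplied by $1/(2C)$. Then (12) contradicts (4), so no such test exists.

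*Step 1: a random alternative.* Group $2B$ of the columns into $B=\lfloor J/2\rfloor$ blocks of two. Write a column as a block $l$ together with a bit $\pm$. Add an auxiliary row 0 with $m_0=n$ and $\rho_0=0$. For every row with $m_i\ge2$, including row 0, put $\lambda_i=1000m_i/B$. Let $\lambda$ be the sum of these numbers, and let $\kappa=\min\{1/100,\lambda\}$.

Independently, each block is *heavy* with probability $\kappa$ and *light* otherwise. Put $\Gamma_l=1/\kappa$ for a heavy block and $\Gamma_l=1$ for a light block. Let $\Gamma=B^{-1}\sum_l\Gamma_l$, so that $\Gamma\ge1$ and $\mathbb E\Gamma\le2$. With independent variables $s_{il}$ uniform on $[-1,1]$, define

$$q(l,\pm)=\frac{\Gamma_l}{2B\Gamma},\qquad p_i(l,\pm)=q(l,\pm)\big(1\pm\rho_is_{il}\mathbf 1\{l\text{ is light}\}\big).$$

For each row with $m_i\ge2$, generate a list of $\mathrm{Poi}(1000m_i\Gamma)$ independent records from $p_i$. Let $\mathbb P$ be the overall distribution of these lists, and let $\mathbb Q$ be their distribution when $\rho=0$.

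Apply the given test to the lists as follows.

- If list 0 has fewer than $n$ records, do not reject.
- Otherwise, give each row $i\ge1$ with $m_i\ge2$ the first $m_i$ records of its own list, if there are enough. Fill all other rows from disjoint parts of list 0, and run the test.

Let $\psi$ be the resulting rejection probability, as a function of the lists. Changing one bit changes $\psi$ by a factor of at most $e^\epsilon$. Under $\mathbb Q$, given the block types and the list lengths, the records are independent with distribution $q$. Hence $\mathbb E_{\mathbb Q}\psi\le\alpha$.

*Step 2: the alternative is far from independence.* Call a row *active* if $m_i\le1$ or if its list has at least $m_i$ records. Put $\tilde\rho_i=\rho_i$ for an active row and $\tilde\rho_i=0$ otherwise. Let $\tilde P=(\tilde p_i)$ be the corresponding distributions.

After averaging over the $s_{il}$, a single record from $p_i$ has distribution $q$. In computing $\mathbb E_{\mathbb P}\psi$, we may thus regard the table passed to the test as a sample from $\tilde P$.

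By Chebyshev's inequality, any given list has fewer than $m_i$ records with probability at most $0.002$. By Markov's inequality, $\Pr(\Gamma>100)\le0.02$.

Partition a circle of circumference $W$ into half-open arcs of lengths $\bar w_i$. Let $i(x)$ be the arc containing the point $x$, and let $i'(x)$ be the arc containing its antipode. These arcs differ, because $\bar w_i\le W/2$. By the triangle inequality,

$$D_w(\tilde P)\ge\frac12\int\mathrm{TV}(\tilde p_{i(x)},\tilde p_{i'(x)})\,dx=\frac1{4B\Gamma}\int\sum_{l\text{ light}}\big|\tilde\rho_{i(x)}s_{i(x)l}-\tilde\rho_{i'(x)}s_{i'(x)l}\big|\,dx.$$

Call $(x,l)$ *good* if $l$ is light, $i(x)$ is active, and the absolute value above is at least $\rho_{i(x)}/100$. Each $(x,l)$ fails to be good with probability at most $0.01+0.002+0.01=0.022$.

Give $(x,l)$ the mass $\rho_{i(x)}\,dx/B$, so that the total mass is $M$. By Markov's inequality, the good points have mass at least $M/2$, except with probability at most $0.044$. So with probability at least $0.9$, list 0 is long enough and $D_w(\tilde P)\ge M/80000$. Therefore

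$$\mathbb E_{\mathbb P}\psi\ge0.6. \tag{13}$$

*Step 3: one light cell.* The *block sequences* are the lists with their bits removed. Their distribution does not depend on $\rho$ or on the $s_{il}$. Given the block types, the numbers $N_{il}$ of records of list $i$ in block $l$ are independent $\mathrm{Poi}(\lambda_i\Gamma_l)$ variables. Given also the block sequences, the bits in different cells $(i,l)$ are independent, and the bits in heavy blocks are uniform.

Consider a light cell of row $i$ with $N$ records. One plus the $\chi^2$ divergence of its bits from uniform bits equals

$$c_i(N)=\mathbb E(1+\rho_i^2ss')^N,$$

where $s$ and $s'$ are independent and uniform on $[-1,1]$. The odd moments vanish, and $\binom N{2t}\le\binom N2^t/t!$. Hence

$$1\le c_i(N)\le2^N,\qquad\ln c_i(N)\le\min\Big\{N\rho_i^2,\ \binom N2\rho_i^4\Big\}. \tag{14}$$

Divide the rows $i\ge1$ with $m_i\ge2$ into two sets. The set $\mathcal S$ contains those with $\phi_i(\rho_i)=h_i(\rho_i)^2/v_i$, and $\mathcal T$ contains the others. Let $\mathbb P'$ be the distribution of the lists when $\rho_i$ is replaced by zero for all $i\in\mathcal T$. If $\epsilon\ge1$, then $\mathcal T$ is empty, and the terms involving it below are omitted.

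*Step 4: the rows limited by privacy.* Couple $\mathbb P$ and $\mathbb P'$ with the same block types and block sequences. Change only the bits in the light cells of rows in $\mathcal T$. By (F3) and (14), the expected number of changes in such a cell with $N\ge1$ records is at most $\min\{N\rho_i,\ N\sqrt{N-1}\,\rho_i^2\}$.

For $N\sim\mathrm{Poi}(\lambda_i)$, we have

$$\mathbb E\big[N\sqrt{(N-1)_+}\big]=\lambda_i\,\mathbb E\sqrt N\le\min\{\lambda_i^2,\lambda_i^{3/2}\}.$$

The expected total number $\mathcal W$ of changed bits therefore satisfies

$$\mathcal W\lesssim\sum_{i\in\mathcal T}\min\Big\{m_i\rho_i,\ \frac{m_i^2\rho_i^2}J,\ \frac{m_i^{3/2}\rho_i^2}{\sqrt J}\Big\}\lesssim\sum_{i\in\mathcal T}h_i(\rho_i). \tag{15}$$

*Step 5: the rows limited by sampling.* We claim that

$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\lesssim\sum_{i\in\mathcal S}h_i(\rho_i)^2/v_i. \tag{16}$$

Suppose first that $\lambda>1/100$. Since $\lambda\asymp n/J$, we then have $K\asymp J$. Revealing the block types can only increase the divergence, so (14) gives

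$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le B\sum_{i\in\mathcal S}\min\{\lambda_i\rho_i^2,\ \lambda_i^2\rho_i^4/2\}.$$

With (5), this proves (16) in the first case.

Now suppose that $\lambda\le1/100$. Then $\kappa=\lambda\asymp n/J$ and $K=n$. In this case we do not reveal the types. Given the block sequences, the types remain independent. A block with $t$ records in total is light with posterior probability

$$\pi=\frac{(1-\kappa)e^{-\lambda}}{(1-\kappa)e^{-\lambda}+\kappa^{1-t}e^{-1}}\le e\,\kappa^{t-1}.$$

Under $\mathbb P'$, the $\chi^2$ divergence of the bits of this block from uniform bits is $\pi^2\Xi$, where $\Xi=\prod_{i\in\mathcal S}c_i(N_{il})-1$. By (14) and the inequality $y-1\le y\ln y$,

$$\Xi\le2^t\sum_{i\in\mathcal S}\binom{N_{il}}2\rho_i^4.$$

The sum vanishes if $t\le1$. If $t\ge2$, then $\pi2^t\le4e\kappa$. By the definition of $\pi$,

$$\mathbb E[\pi^2\Xi]=(1-\kappa)\,\mathbb E[\pi\,\Xi\mid l\text{ is light}]\le2e\kappa\sum_{i\in\mathcal S}\lambda_i^2\rho_i^4.$$

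Summing over the $B$ conditionally independent blocks gives

$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\lesssim\sum_{i\in\mathcal S}\frac{n\,m_i^2\rho_i^4}{J^2}.$$

Since $m_i\le n=K\le J$, each summand equals the minimum in (5). This proves (16).

*Step 6: conclusion.* Put $f=\ln(1+\psi/\alpha)$. Changing one bit changes $f$ by at most $\epsilon$. Also $\mathbb E_{\mathbb Q}e^f\le2$, and $f\ge\psi\ln(1+1/\alpha)$ by concavity. By (13) and the variational inequality,

$$0.6\ln(1+1/\alpha)\le\mathbb E_{\mathbb P}f\le\epsilon\mathcal W+\mathbb E_{\mathbb P'}f\le\epsilon\mathcal W+\mathrm{KL}(\mathbb P'\|\mathbb Q)+\ln2.$$

Since $\alpha\le1/3$, we have $\ln2\le0.5\ln(1+1/\alpha)$. Hence $0.1L\le\epsilon\mathcal W+\mathrm{KL}(\mathbb P'\|\mathbb Q)$. Inequality (12) now follows from (15) and (16). □

## Discussion

For many designs, the maximum in (3) has a closed form.

**Corollary 1** *In the setting of Theorem 3, take proportional weights and suppose that $2\le m_i\le n/2$ for all $i$. Put*

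$$Q=\frac1n\Bigg[\sqrt{nL}+\Big(\frac{J^2L}K\Big)^{1/4}\Big(\sum_im_i^{2/3}\Big)^{3/4}+\frac L\epsilon+\sqrt{\frac L\epsilon\Big(IJ+\sqrt J\sum_i\sqrt{m_i}\Big)}\,\Bigg].$$

*Then $r^*\lesssim\min\{1,Q\}$. If the totals are equal, or if $\phi_i(1)\ge L$ for every $i$, then $r^*\asymp\min\{1,Q\}$.*

*Proof* Write $x_i=m_i\rho_i$. By (2) and (5), $\phi_i(\rho_i)$ lies between $1/9$ and $1$ times the least of

$$x_i^2/m_i,\qquad Kx_i^4/(J^2m_i^2),\qquad\epsilon x_i,\qquad\epsilon x_i^2/A_i.$$

Consider the four versions of (3) that use one of these expressions in every row. Each has value at most $R$. Conversely, divide the rows of a maximizer for $R$ according to which expression is least, and scale by $1/9$. This shows that $R$ is at most nine times the sum of the four values.

Without the constraints $\rho_i\le1$, Hölder's inequality identifies the four values with the four terms of $Q$. If $\phi_i(1)\ge L$ for all $i$, those constraints are redundant. If the totals are equal, each maximizer can be taken constant across rows, so the constraints truncate each value at 1. Finally, $R\le1$ in all cases. □

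The first two terms of $Q$ are the cost of sampling, and the last two are the cost of privacy. For two equal rows and fixed $\alpha$, the corollary recovers the rate of [21]. In general the two costs depend on the design through different sums, $\sum_im_i^{2/3}$ and $\sum_im_i^{1/2}$.

The totals can change the answer by a power of $n$. Let $J=2$ and $\epsilon=1$, fix $\alpha$ and $\beta$, and let $I\asymp n^{2/3}$. With equal totals, $r^*\asymp n^{-1/3}$. With two large equal rows and $I-2$ rows of two records each, $r^*\asymp n^{-1/2}$. In the second design, the upper bound comes from Corollary 1, and the lower bound from taking $\rho_i=n^{-1/2}$ in one large row.

The second design also separates RowOverlap from RandChiDist. There the sensitivity computed in [4] is at least $n/2$, so the density of the added noise is at most $1/n$. The power of RandChiDist is therefore at most $\alpha+\mathbb E\chi^2/n$. Give the first column probability $1/2+\delta$ and $1/2-\delta$ in the two large rows, and $1/2$ in the others. Then $D_w\asymp\delta$ and $\mathbb E\chi^2=O(n\delta^2+I)$. So the power of RandChiDist is at most $\alpha+o(1)$ whenever $\delta\to0$, whereas RowOverlap detects a sufficiently large constant multiple of $n^{-1/2}$.

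Our results have limitations. The constants are large and have not been optimized, and we report no experiments, so we do not claim that Algorithm 1 outperforms existing tests on a particular dataset. The test releases a decision and a $p$-value, but no estimate of Pearson's statistic. The detection radius is specific to the row totals but is a worst case over the column distributions. Theorem 4 concerns power only, and the totals may still be worth publishing to help interpret a result.

## Conclusion

We determined, up to absolute constants, the smallest weighted total variation distance from independence that a differentially private test can detect from given row totals. The characterization covers every table size and privacy level when $\alpha\le\beta\le1/3$ and rows with one record hold at most half of the sample. For proportional weights, the same order is attainable for every vector of totals without publishing it.

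Open questions include the sharp constants, the range $\beta<\alpha$, general weights when most records lie in rows of size one, and a characterization that is specific to the column frequencies as well.

## References

1. Homer N, et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. PLoS Genet. 2008;4(8):e1000167.
2. Wang R, Li YF, Wang X, Tang H, Zhou X. Learning your identity and disease from research papers: information leaks in genome wide association study. In: Proc. ACM CCS; 2009.
3. Dwork C, McSherry F, Nissim K, Smith A. Calibrating noise to sensitivity in private data analysis. In: Proc. TCC; 2006.
4. Sei Y, Ohsuga A. Privacy-preserving chi-squared test of independence for small samples. BioData Mining. 2021;14:6.
5. Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press; 2013.
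6. Dubhashi D, Ranjan D. Balls and bins: a study in negative dependence. Random Struct Algorithms. 1998;13(2):99–124.
7. Marton K. A simple proof of the blowing-up lemma. IEEE Trans Inf Theory. 1986;32(3):445–6.
8. Uhler C, Slavković A, Fienberg SE. Privacy-preserving data sharing for genome-wide association studies. J Privacy Confidentiality. 2013;5(1):137–66.
9. Yu F, Fienberg SE, Slavković AB, Uhler C. Scalable privacy-preserving data sharing methodology for genome-wide association studies. J Biomed Inform. 2014;50:133–41.
10. Gaboardi M, Lim HW, Rogers R, Vadhan S. Differentially private chi-squared hypothesis testing: goodness of fit and independence testing. In: Proc. ICML; 2016.
11. Kifer D, Rogers R. A new class of private chi-square tests. In: Proc. AISTATS; 2017.
12. Chan SO, Diakonikolas I, Valiant G, Valiant P. Optimal algorithms for testing closeness of discrete distributions. In: Proc. SODA; 2014.
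13. Bhattacharya B, Valiant G. Testing closeness with unequal sized samples. In: Proc. NeurIPS; 2015.
14. Diakonikolas I, Kane DM. A new approach for testing properties of discrete distributions. In: Proc. IEEE FOCS; 2016.
15. Levi R, Ron D, Rubinfeld R. Testing properties of collections of distributions. Theory Comput. 2013;9:295–347.
16. Diakonikolas I, Gouleakis T, Kane DM, Peebles J, Price E. Optimal testing of discrete distributions with high probability. In: Proc. ACM STOC; 2021.
17. Cai TT, Ke ZT, Turner P. Testing high-dimensional multinomials with applications to text analysis. J R Stat Soc Ser B. 2024;86(4).
18. Valiant G, Valiant P. An automatic inequality prover and instance optimal identity testing. SIAM J Comput. 2017;46(1):429–55.
19. Acharya J, Sun Z, Zhang H. Differentially private testing of identity and closeness of discrete distributions. In: Proc. NeurIPS; 2018.
20. Aliakbarpour M, Diakonikolas I, Rubinfeld R. Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497; 2017.
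21. Zhang H. Statistical inference in the differential privacy model. PhD thesis, Cornell University; 2021.
22. Kim I. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974; 2026.
23. Aliakbarpour M, Diakonikolas I, Kane D, Rubinfeld R. Private testing of distributions via sample permutations. In: Proc. NeurIPS; 2019.
24. Paninski L. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans Inf Theory. 2008;54(10):4750–5.
25. Canonne CL, Kamath G, McMillan A, Smith A, Ullman J. The structure of optimal private tests for simple hypotheses. In: Proc. ACM STOC; 2019.
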